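# Boundedness of Switched Affine Systems: A Converse Theorem and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time switched affine system is bounded under arbitrary switching, wherever the equilibria of its subsystems lie, if its linear part is uniformly asymptotically stable. We ask whether this condition is necessary when there are finitely many subsystems, all Hurwitz. We prove that it is in dimension at most three. It is also necessary in every dimension for Metzler matrices, and for a class of families with rank-one differences that includes Lur'e systems and interval matrices. In these cases stability already follows if the worst-case growth is $o(\sqrt t)$ for every choice of the equilibria, and a planar example shows that $O(\sqrt t)$ is not enough. In general, however, the converse is false. In every dimension $n\ge 28$ we construct two Hurwitz matrices whose switched linear system has a nonzero periodic solution, although every switched affine system built on them has a compact forward invariant set and only bounded solutions. The dimensions 4 to 27 remain open.

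## 1 Introduction

A switched system consists of finitely many vector fields and a signal that decides which of them drives the state [2]. Most of the theory assumes that the vector fields vanish at a common point. The simplest systems without this property are the switched affine systems

$$\dot x(t)=A_{\sigma(t)}x(t)+b_{\sigma(t)},\qquad x(t)\in\mathbb R^n,\quad \sigma(t)\in\{1,\dots,M\},\tag{1}$$

which arise, for instance, as models of power converters. If the matrices $A_i$ are Hurwitz, each subsystem converges to its own equilibrium $-A_i^{-1}b_i$, and switching keeps the state in motion. The first question is whether this motion is bounded.

Della Rossa, Egidio and Jungers [1] approach the question through the *linearization* $\dot x=A_\sigma x$. They prove that if the linearization is uniformly globally asymptotically stable (UGAS), then (1) has a compact invariant attractor for every choice of the vectors $b_i$; see also [3]. They also prove that an unbounded solution of the linearization rules out compact invariant sets with nonempty interior. Neither result covers a linearization that is bounded but not UGAS. This leaves open whether the sufficient condition is the right one:

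> *Let $A_1,\dots,A_M$ be Hurwitz. If (1) is bounded under arbitrary switching for every position of the equilibria, must the linearization be UGAS?*

Both hypotheses are needed. A single choice of equilibria says little, as $b_i=0$ shows. Without the Hurwitz assumption, a planar rotation paired with $-I$ is a trivial counterexample. Perron's theorem, by which boundedness under all bounded inputs forces exponential stability [4], suggests a positive answer. The inputs in (1), however, have finitely many parameters and are tied to the switching signal.

We show that the answer depends on the dimension and on the structure of the matrices.

- *The converse holds* for $n\le3$, for Metzler matrices, and for families in which every matrix differs from another one only along a fixed direction (Theorem 1). In these cases, growth $o(\sqrt t)$ for all equilibria already implies UGAS.
- *The converse fails* for two Hurwitz matrices in every dimension $n\ge28$ (Theorem 2).

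Adding a constant coordinate turns (1) into a reducible linear system, so the closest earlier work concerns marginal instability. Chitour, Mason and Sigalotti [5] showed that it requires a resonance between diagonal blocks. Protasov and Jungers [6] showed that resonance is not sufficient, even for an open set of couplings. Their continuous-time example relies on a subsystem with imaginary eigenvalues, which the Hurwitz assumption excludes. Fractional growth caused by a first-order gain competing with a higher-order loss goes back, in discrete time, to Guglielmi and Zennaro [7]; see also [6, 8]. We use this mechanism along worst-case trajectories of unknown structure, which need not be periodic or bang-bang. A similar contrast between low and high dimensions is known for a different question, namely whether periodic signals determine linear stability [9, 10].

Section 2 collects definitions and known facts. Section 3 proves the converse theorem, Section 4 constructs the counterexample, and Section 5 lists what remains open.

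**Notation.** We write $\langle M\rangle=\{1,\dots,M\}$, $|\cdot|$ for the Euclidean norm, $\mathrm i$ for the imaginary unit, and $\theta_\pm=\max\{\pm\theta,0\}$. The differential $dF(y)$ is a row vector. *Homogeneous* means positively homogeneous of degree one unless another degree is given, and the regularity of such functions is understood away from the origin. The class $C^{k,1}$ consists of functions with Lipschitz derivatives of order $k$. The positive constants $c,C$ may change from line to line.

## 2 Preliminaries

Let $\mathcal S$ be the set of piecewise constant signals $\sigma:\mathbb R_{\ge0}\to\langle M\rangle$. We call $b=(b_1,\dots,b_M)\in\mathbb R^{nM}$ the *offset*. The solution of (1) starting at $x$ is

$$\Psi^b_\sigma(t,x)=\Phi_\sigma(t,0)x+\int_0^t\Phi_\sigma(t,s)b_{\sigma(s)}\,ds,$$

where $\Phi_\sigma$ is the transition matrix of the linearization.

**Definition 1.** The linearization is *UGAS* if $|\Phi_\sigma(t,0)|\le Ce^{-\kappa t}$ for some $C,\kappa>0$ and all $\sigma\in\mathcal S$, $t\ge0$. It is *marginally stable* if these matrices are uniformly bounded but it is not UGAS. A set is *forward invariant* for (1) if no solution leaves it.

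This form of UGAS is equivalent to the usual one [1, Lemma 1].

**Definition 2.** The *worst-case growth* of (1) is
$$G_b(t)=\sup\{|\Psi^b_\sigma(s,0)| : \sigma\in\mathcal S,\ 0\le s\le t\}.$$

We shall use the following duality. If $\dot y(s)=A_{\sigma(T-s)}^\top y(s)$ on $[0,T]$, then

$$y(0)^\top\Psi^b_\sigma(T,0)=\int_0^T b_{\sigma(T-s)}^\top y(s)\,ds.\tag{2}$$

Transposing all the matrices preserves both UGAS and marginal stability.

A *relaxed signal* is a measurable function $u=(u_1,\dots,u_M)$ with $u_i\ge0$ and $\sum_iu_i=1$. With $A_u=\sum_iu_iA_i$ and $b_u=\sum_iu_ib_i$, it defines the system

$$\dot x=A_ux+b_u.\tag{3}$$

**Lemma 1** (Known facts).

1. *If the linearization is UGAS, then (1) has a smallest nonempty compact forward invariant set $\mathcal K_\infty$* [1, Theorem 1].
2. *On compact intervals, every solution of (3) is a uniform limit of solutions of (1) with the same initial state* [11].
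3. *If the $A_i$ have no common nontrivial invariant subspace and $\sup_\sigma|\Phi_\sigma(t,0)|$ grows subexponentially, then this supremum is bounded in $t$* [12].

We also recall that a block triangular family is UGAS if and only if all its diagonal blocks are.

## 3 The Converse Theorem

In this section we identify classes of systems for which UGAS of the linearization is necessary for boundedness.

**Theorem 1.** *Let $A_1,\dots,A_M$ be Hurwitz, and assume one of the following:*

- (a) *$n\le3$;*
- (b) *all the $A_i$ are Metzler;*
- (c) *there is $w\in\mathbb R^n$ such that, for each $i$, some $j\ne i$ satisfies $\operatorname{Im}(A_i-A_j)\subseteq\mathbb Rw$.*

*Then the following statements are equivalent.*

1. *The linearization is UGAS.*
2. *For every offset, (1) has a nonempty compact forward invariant set.*
3. *For every offset, $G_b(t)=o(\sqrt t)$ as $t\to\infty$.*

Condition (c) holds for the families $A_i=A+wk_i^\top$ with $M\ge2$, and in particular for companion matrices. It also holds for the vertices of a nontrivial interval matrix, and for those of a Lur'e system with any number of scalar sector nonlinearities. The offsets with $G_b(t)=o(\sqrt t)$ form a linear subspace, so when statement 3 fails, it fails for almost every offset.

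### 3.1 A Square-Root Lower Bound

In this subsection the dimension is arbitrary, and we assume only that the linearization is marginally stable. The norm $\|x\|=\sup_{\sigma,t}|\Phi_\sigma(t,0)x|$ does not increase along its relaxed solutions. Let $\|\cdot\|_*$ be the dual norm.

**Definition 3.** An *extremal* is a triple $\omega=(u,z,p)$ defined on $\mathbb R$, where $u$ is a relaxed signal and
$$\dot z=A_uz,\qquad \dot p=-A_u^\top p,\qquad \|z\|=\|p\|_*=p^\top z=1.$$
Let $S_i\subseteq\mathbb R$ be the support of the measure $u_i\,dt$. An offset $b$ is *neutral* for $\omega$ if (3) has a solution $x$ on $\mathbb R$ such that, for every $i$, the function
$$\phi_i=p^\top(A_ix+b_i)\tag{4}$$
vanishes on $S_i$. The neutral offsets form a subspace $\mathcal N_\omega$.

Extremals exist. Indeed, for every $T$ some relaxed signal on $[-T,T]$ has a transition matrix of induced norm one, since otherwise compactness would give UGAS. Choose $z(-T)$ and $p(T)$ attaining this norm, and let $T\to\infty$ along a subsequence.

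With the weak-$*$ topology on $u$ and locally uniform convergence of $z$ and $p$, the extremals form a compact metrizable space, on which time shifts act continuously. We fix a minimal nonempty closed invariant subset $\Omega$. Every orbit in $\Omega$ visits every nonempty relatively open subset of $\Omega$ with bounded gaps.

Along an extremal, $p^\top e^{sA_i}z\le1$ for $s\ge0$, so $p^\top A_iz\le0$. Moreover, $s\mapsto p(t)^\top z(s)$ is maximal at $s=t$, so $p^\top A_uz=0$ almost everywhere. Hence

$$p^\top A_iz=0\quad\text{on }S_i.\tag{5}$$

Call measurable weights $u'$ *admissible* if $u'_i\ge0$ and $\sum_iu_i'\le2$.

**Lemma 2.** *Fix an extremal, an offset $b$ and $L>0$. There is a nondecreasing function $H_b$ with $0\le H_b(t)\le CG_b(2t)$ and the following property. For each interval $I=[t,t+L]$ with $t\ge0$, system (3) has a solution with $|x|\le C(1+G_b(2t))$ on $I$ such that, for all admissible $u'$,*

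$$H_b(t+L)-H_b(t)\ge\int_I\sum_i(u_i'-u_i)\phi_i\,ds-C\big(1+G_b(2t)\big)\|u'-u\|_{L^1(I)}^2.\tag{6}$$

*The constant $C$ does not depend on $t$.*

*Proof.* Let $\mathcal R(t)$ be the compact set reached from the origin at time $t$ with admissible weights. By a change of time and Lemma 1, its points have Euclidean norm at most $G_b(2t)$. Define
$$H_b(t)=\max_{x\in\mathcal R(t)}p(t)^\top x-\int_0^tp^\top b_u\,ds.$$
The integral is the value of $p(t)^\top x$ obtained with the weights $u$. This gives both bounds on $H_b$.

Let $x$ and $x'$ start at time $t$ from a maximizer, with weights $u$ and $u'$ respectively. Then
$$\frac d{ds}(p^\top x')=p^\top b_u+\sum_i(u'_i-u_i)\,p^\top(A_ix'+b_i).$$
Gronwall's inequality gives the bound on $x$, and also $|x'-x|\le C(1+G_b(2t))\|u'-u\|_{L^1(I)}$ on $I$. Integration yields (6). The choice $u'=u$, on intervals of any length, yields monotonicity. ∎

**Proposition 1.** *Let the linearization be marginally stable and let $\omega\in\Omega$. If $b\notin\mathcal N_\omega$, then $\liminf_{t\to\infty}G_b(t)/\sqrt t>0$.*

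*Proof.* For $\omega'\in\Omega$ and $T>0$, consider the quadratic form
$$Q_{\omega',T}(x_0,b)=\int_{-T}^T\sum_iu_i\phi_i^2\,ds,$$
computed along $\omega'$ with $x(0)=x_0$. It depends continuously on $\omega'$. The dimension of $\mathcal Z_{\omega'}=\bigcap_T\ker Q_{\omega',T}$ is upper semicontinuous and invariant under shifts, so it is constant on $\Omega$.

The sets $\{\omega':\ker Q_{\omega',T}=\mathcal Z_{\omega'}\}$ are therefore open. They increase with $T$ and cover $\Omega$, so one of them equals $\Omega$. For this $T$ the forms have constant rank, and compactness gives
$$Q_{\omega',T}\ge c\operatorname{dist}(\cdot,\mathcal Z_{\omega'})^2\qquad\text{for all }\omega'\in\Omega.$$
If $\omega'$ is a shift of $\omega$, the projection of $\mathcal Z_{\omega'}$ onto the offsets is $\mathcal N_\omega$. Thus there is $c_b>0$ such that, along $\omega$,
$$Q:=\int_I\sum_iu_i\phi_i^2\,ds\ge c_b$$
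for every interval $I$ of length $L=2T$ and every solution of (3), however large.

Apply Lemma 2 with $u_i'=u_i(1+\epsilon\phi_i)$, where $\epsilon=c_1/(1+G_b(2t))$. These weights are admissible for small $c_1$, and $\|u'-u\|_{L^1(I)}^2\le L\epsilon^2Q$ by the Cauchy–Schwarz inequality. After reducing $c_1$, inequality (6) gives
$$H_b(t+L)-H_b(t)\ge\frac{\epsilon Q}2\ge\frac c{1+G_b(2t)}.$$
Summing over $N$ consecutive intervals, we obtain $G_b(2NL)\big(1+G_b(2NL)\big)\ge cN$. The claim follows because $G_b$ is nondecreasing. ∎

### 3.2 Necessity of Asymptotic Stability

The next lemma explains the role of the dimension.

**Lemma 3.** *If $n\le3$ and the $A_i$ are Hurwitz, then $\mathcal N_\omega\ne\mathbb R^{nM}$ for every extremal $\omega$.*

*Proof.* Suppose that every offset is neutral. The solution in Definition 3 can then be chosen linear in $b$, say $x=\sum_jP_jb_j$, where $\dot P_j=A_uP_j+u_jI$. Put $q_i=A_i^\top p$. By (4) and (5),

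$$P_j^\top q_i=-\delta_{ij}\,p,\qquad q_i^\top z=0\qquad\text{on }S_i.\tag{7}$$

For every solution $r$ of $\dot r=-A_u^\top r$, the product $r^\top z$ is constant, and

$$\frac d{dt}\big(P_j^\top r\big)=u_jr.\tag{8}$$

Let $S$ be the closed set of times that belong to at least two supports. If $t\in S_i\cap S_j$ with $i\neq j$, then (7) shows that $q_i(t)$ and $q_j(t)$ are linearly independent vectors of $z(t)^\perp$. This forces $n=3$, and these vectors then span $z(t)^\perp$. Consequently,

$$P_j(t)^\top z(t)^\perp\subseteq\mathbb Rp(t)\qquad\text{for all }t\in S,\ j\in\langle M\rangle.\tag{9}$$

On each component of $\mathbb R\setminus S$, a single subsystem $i$ is active. The component is bounded, because $A_i$ is Hurwitz and $\|z\|$ is constant. Write it as $(t_0,t_1)$, choose $j\ne i$ with $t_0\in S_j$, and let $r(t_0)=q_j(t_0)$. By (7) and (8), $P_j^\top r=-p(t_0)$ on $[t_0,t_1]$. By (9), this vector is a multiple of $p(t_1)$, so $p(t_0)=\pm p(t_1)$. Then $e^{(t_1-t_0)A_i}$ has an eigenvalue $\pm1$, which is impossible. Therefore $S=\mathbb R$ and $n=3$.

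Now take any solution $r$ with $r^\top z=0$. By (9), $P_j^\top r=a_jp$ for absolutely continuous scalar functions $a_j$. Equation (8) becomes
$$u_jr=\dot a_jp-a_jA_u^\top p.$$
Multiplying by $z^\top$ gives $\dot a_j=0$. Summing over $j$ then shows that $r$ is a multiple of $A_u^\top p$ almost everywhere. This cannot hold for two linearly independent solutions orthogonal to $z$. ∎

*Proof of Theorem 1.* Statement 1 implies statement 2 by Lemma 1.

Assume statement 2. A nonempty compact forward invariant set contains all the equilibria. If $M\ge2$, any vector $x$ is the difference of two equilibria for a suitable offset, so $\Phi_\sigma(t,0)x$ is uniformly bounded. For $M=1$ this is obvious. The identity $\Psi_\sigma^b(t,0)=\Psi^b_\sigma(t,x)-\Phi_\sigma(t,0)x$ now shows that $G_b$ is bounded, and statement 3 follows.

Finally, assume statement 3, and suppose that the linearization is not UGAS.

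*Case (b).* For every $T$, the transposed system has a solution with $|y(0)|=1$ and $|y|\ge1/2$ on $[0,T]$. Otherwise every solution would halve its norm within time $T$, which implies UGAS. By positivity we may replace $y(0)$ by its entrywise absolute value. With $b_i=(1,\dots,1)^\top$ for all $i$, identity (2) gives $G_b(T)\ge T/2$, a contradiction.

*Reduction of cases (a) and (c).* Put the family in block triangular form with irreducible diagonal blocks, and select a block that is not UGAS. It acts on a quotient of an invariant subspace, so it inherits the Hurwitz property, statement 3 and condition (a). It also inherits (c): use the class of $w$ if $w$ lies in that subspace, and the zero vector otherwise.

For $b_i=-A_ix$ we have $\Psi^b_\sigma(t,0)=x-\Phi_\sigma(t,0)x$. The transition matrices of the block are thus $o(\sqrt t)$, and hence bounded by Lemma 1. We may therefore assume marginal stability and fix $\omega\in\Omega$.

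*Case (a).* Lemma 3 and Proposition 1 contradict statement 3.

*Case (c).* The offset $b_i=w$ gives $\int_0^tp^\top w\,ds=o(\sqrt t)$. By the bounded gaps property, the function $p(0)^\top w$ on $\Omega$ must then vanish identically or take both signs. In either case, there is $L>1$ such that $p^\top w$ has a zero in every interval $[t,t+L-1]$.

Let $\mathcal B$ consist of the standard basis vectors of $\mathbb R^{nM}$ and their negatives. Put $G=\max_{b\in\mathcal B}G_b$ and $\epsilon=c_1/(1+G(2t))$, where $0<c_1\le1$. Let $s\in[t,t+L-1]$ be a zero of $p^\top w$. Some weight $u_i$ has integral at least $\epsilon/M$ on $[s,s+\epsilon]$. Take $j$ as in (c), and choose $b\in\mathcal B$ with $p(s)^\top(b_j-b_i)\ge c$.

Define $u'$ by transferring the weight $u_i$ to subsystem $j$ on $[s,s+\epsilon]$. On this interval, $|p^\top(A_j-A_i)|\le C\epsilon$. For small $c_1$, inequality (6) therefore gives
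$$H_b(t+L)-H_b(t)\ge c\epsilon-C(1+G(2t))\epsilon^2\ge\frac{c'}{1+G(2t)}.$$
All the functions $H_b$ are nondecreasing, so their sum over $\mathcal B$ satisfies the same lower bound for every $t$. As in Proposition 1, we obtain $\liminf G(t)/\sqrt t>0$, a contradiction. ∎

The following example shows that the threshold in statement 3 is sharp.

**Example 1.** Consider the two damped oscillators
$$A_i=\begin{bmatrix}0&1\\-k_i&-1\end{bmatrix},\qquad k_1=1,\quad k_2=k>1.$$
Both rotate clockwise. The classical worst-case law (see [13]) selects subsystem 2 when $x_1x_2<0$ and subsystem 1 otherwise. Its gain over half a turn is continuous in $k$, is less than one at $k=1$, and tends to infinity with $k$. Fix $k$ so that the gain is one, and let $v$ be the homogeneous function that equals one on a closed orbit.

If the law selects the stiffness $k_*$ at $x$, then $dv(x)$ is a positive multiple of $(k_*x_1+x_2,\ x_2)$. Hence $dv(x)A_ix$ vanishes for the selected subsystem and is at most $-c|x_1x_2|/|x|$ for the other one. The linearization is thus marginally stable.

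Fix any offset, and let $r$ and $\theta$ be the radius and the clockwise polar angle. For large $r$, the speed $\dot\theta$ lies between two positive constants, and every solution of (1) satisfies
$$\frac{dv}{d\theta}\le g(\theta)+\frac Cr+\big(C-cr|\sin2\theta|\big)_+ .$$
Here $g$ is $dv(x)b_i$ divided by the angular speed of $\dot x=A_ix$, for the selected $i$. Central symmetry gives $g(\theta+\pi)=-g(\theta)$. During a full turn $r$ changes by a bounded factor, so $v$ increases by at most $C/r$, and $v^2$ by at most $C$. It follows that $G_b(t)=O(\sqrt t)$ for every $b$.

By Lemma 3 and Proposition 1, the growth has exact order $\sqrt t$ for all offsets outside a proper subspace. △

## 4 Failure of the Converse in High Dimension

We now show that Theorem 1 does not extend to all Hurwitz families.

**Theorem 2.** *For every $n\ge28$ there are Hurwitz matrices $A_1,A_2\in\mathbb R^{n\times n}$ with the following properties.*

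1. *The linearization is marginally stable and has a nonzero periodic solution.*
2. *For every offset, $G_b$ is bounded. In particular, all solutions of (1) are bounded, and (1) has a nonempty compact forward invariant set.*

It suffices to treat $n=28$, since a block $-I$ can be appended to both matrices. In view of (2), we construct the transposes $\widetilde B_j=A_j^\top$ and prove that

$$\Big|\int_0^Tb_\sigma^\top y\,dt\Big|\le C_b|y(0)|\qquad\text{for all }T\ge 0\text{ whenever }\dot y=\widetilde B_\sigma y.\tag{10}$$

Proposition 1 tells us that every offset must be neutral. This is a requirement on the response to small changes of the switching times, which displace the state along its velocity. We place this velocity in separate coordinates and make its later contributions cancel. We then show that all remaining contributions are dominated by the decrease of a Lyapunov function.

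### 4.1 Construction of the Subsystems

We first define matrices $B_1,B_2$ that depend on a small $\varepsilon>0$. The matrices $\widetilde B_j$ will be small perturbations of them.

*The reference signal.* Let $\sigma_*$ have period 6 and value $s_l$ on $[l,l+1)$, where
$$(s_0,\dots,s_5)=(1,2,1,1,2,2).$$
Its $k$-th *arc* is $[t_{k-1},t_k]$, with $(t_0,\dots,t_4)=(0,1,2,4,6)$ and $t_{k+4}=t_k+6$. The lengths of the arcs are $(\tau_1,\dots,\tau_4)=(1,1,2,2)$. We say that subsystem $j$ *owns* $k$ if $j\equiv k\pmod 2$, and that it is *idle* for $k$ otherwise. Lengths, spaces and matrices indexed by $k$ are read modulo 4.

*The state space.* It is an orthogonal sum $X\oplus Y\oplus W$ of spaces of dimensions 8, 12 and 8. The space $X$ has an orthonormal basis $e_0,\dots,e_5,f_3,f_4$, and we put $e_{l+6}=-e_l$. It contains four subspaces with the ordered bases
$$X_1:(e_0,e_1),\qquad X_2:(e_1,e_2),\qquad X_3:(e_2,e_3,e_4,f_3),\qquad X_4:(e_4,e_5,e_6,f_4).$$
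Let $Y=\bigoplus_{k=1}^4Y_k$, where $Y_k$ is a copy of $X_k$, and let $W=\bigoplus_{k=1}^4W_k$, where $W_k=\mathbb C$. Set
$$N_k=X_k\oplus Y_k,\qquad X^j=X_j\oplus X_{j+2},\qquad N^j=N_j\oplus N_{j+2}\qquad(j=1,2).$$
Then $N^1\cap N^2=\operatorname{span}(e_0,e_1,e_2,e_4)$.

*The action of the owner.* Let $R_k$ send each basis vector of $X_k$ to the next, and the last to minus the first. The space $X_k$ splits into orthogonal planes on which $R_k$ is a rotation. The angle is $\vartheta=\pi/2$ if $\tau_k=1$, and the angles are $\vartheta=\pi/4$ and $3\pi/4$ if $\tau_k=2$. Identify each plane, and its copy in $Y_k$, with $\mathbb C$, so that $R_k$ is multiplication by $e^{\mathrm i\vartheta}$.

On each such pair of planes define
$$K_k=\begin{bmatrix}0&-\varrho\\ \varrho&2\mathrm i(\vartheta-\pi)\end{bmatrix},\qquad \varrho=\sqrt{\vartheta(2\pi-\vartheta)}.$$
This matrix is skew-Hermitian, with eigenvalues $\mathrm i\vartheta$ and $\mathrm i(\vartheta-2\pi)$. The lower left entry of $e^{tK_k}$ has modulus $\varrho|\sin\pi t|/\pi$. Therefore, for $0\ne x\in X_k$,

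$$e^{K_k}=R_k\oplus R_k,\qquad e^{tK_k}x\in X_k\iff t\in\mathbb Z.\tag{11}$$

In the ordered basis of $X_k$, let $D_k=\operatorname{diag}(1,e^\varepsilon)$ or $\operatorname{diag}(1,e^\varepsilon,e^{2\varepsilon},e^\varepsilon)$, according to the dimension. The map
$$E_k=e^{-\varepsilon}D_kR_kD_k^{-1}$$
equals $R_k$ on the first $\tau_k$ basis vectors and $e^{-2\varepsilon}R_k$ on the others. Define $T_k(x,y)=\big(D_k(x+\varepsilon\varrho^{-1}y),\,y\big)$ on $N_k$, with $\varrho$ acting plane by plane. If $j$ owns $k$, set
$$B_j=T_k(K_k-\varepsilon I)T_k^{-1}\qquad\text{on }N_k.$$
Direct substitution gives

$$B_j(D_kx,0)=(0,\varrho x),\qquad e^{B_j}|_{N_k}=E_k\oplus e^{-\varepsilon}R_k.\tag{12}$$

In particular, the velocity at a point of $X_k$ lies entirely in $Y_k$.

*The action of the idle subsystem.* For each plane of $Y_k$, put $\zeta=e^{(\mathrm i\vartheta-\varepsilon)\tau_{k+2}}$ and choose $\mu$ with $0<|\mu|<1$ such that

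$$(\mu^{\tau_{k+1}}-1)+\zeta\mu^{\tau_{k+1}}(\mu^{\tau_{k+3}}-1)=0.\tag{13}$$

To see that this is possible, note that $\{\tau_{k+1},\tau_{k+3}\}=\{1,2\}$. Division by $\mu-1$ leaves either $\zeta\mu^2+\zeta\mu+1=0$ or $\zeta\mu^2+\mu+1=0$. At $\varepsilon=0$ we have $\zeta\in\{-1,e^{\mathrm i\pi/4},e^{3\mathrm i\pi/4}\}$, and the two roots satisfy
$$|\mu_1\mu_2|=1,\qquad \frac{(\mu_1+\mu_2)^2}{\mu_1\mu_2}=\zeta^{\pm1}\notin[0,4].$$
They cannot both have modulus one, so exactly one lies inside the unit circle. It depends smoothly on small $\varepsilon$.

Let $\nu$ be a continuous choice of $\log\mu$. If $j$ is idle for $k$, then $B_j$ acts on $Y_k\oplus W_k$ by
$$\dot y=\nu y\quad\text{on each plane of }Y_k,\qquad\qquad \dot w=(\nu_1+2\pi\mathrm i)w+\eta y_1\quad\text{on }W_k.$$
Here $y_1$ and $\nu_1$ refer to one fixed plane of $Y_k$, and $\eta>0$ is small and independent of $\varepsilon$. Since $\int_0^1e^{2\pi\mathrm is}ds=0$, the coupling has no effect after a unit of time. Thus $e^{B_j}$ multiplies each plane of $Y_k$ by its $\mu$, and $W_k$ by $e^{\nu_1}$.

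On all remaining coordinates, set $B_j=-I$. Then $B_j$ is Hurwitz and preserves both $N^j$ and its orthogonal complement. For $\eta$ small, there is $c_0>0$, independent of small $\varepsilon$, such that

$$y^\top B_jy\le-c_0|y|^2\qquad\text{on }(N^j)^\perp.\tag{14}$$

**Lemma 4.** *The system $\dot y=B_{\sigma_*}y$ has the following properties.*

1. *It has a solution $\gamma$ with $\gamma(l)=e_l$ for all integers $l$. Thus $\gamma(t+6)=-\gamma(t)$.*
2. *Its transition matrix over $[0,6]$ does not have the eigenvalue 1.*
3. *Every solution $r$ with $r(t_k)\in Y_k$ tends to zero exponentially. Its increments over the subsequent arcs of the subsystem that is idle for $k$ sum to $0$. Its increments over the subsequent arcs of the owner sum to $-r(t_k)$.*

*Proof.* The first claim follows from (12).

Both maps $e^{B_j}$ preserve $X$, $Y$ and $W$, and they contract $Y\oplus W$ strictly. On $X$, the map $e^{B_j}$ is nonexpansive and preserves the norm only on $\operatorname{span}\{e_l:s_l=j\}$. Since 6 is the least period of $(s_l)$, a vector whose norm is preserved over $[0,6]$ is a multiple of $e_0$. Such a vector changes sign, which proves the second claim.

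For the third claim, work in one plane of $Y_k$. The increments over arcs $k+1$ and $k+3$ add up to $r(t_k)$ times the left-hand side of (13), which is zero. A full period multiplies $r$ by $\mu^3e^{3(\mathrm i\vartheta-\varepsilon)}$, so $r$ decays and the cancellation repeats. The sum of all increments is $-r(t_k)$. ∎

Let $\Gamma_j$ be the set of points $\gamma(t)/|\gamma(t)|$ with $t$ in an arc of subsystem $j$, and put
$$d_j(y)=\operatorname{dist}(y/|y|,\Gamma_j).$$
When $j$ is fixed, we write $K,T,D,R,E$ for the direct sums over the two indices that $j$ owns. By (11) and $KX^j\subseteq Y$, the set
$$\mathcal T^j=\{e^{tK}x:\ t\in\mathbb R,\ x\in X^j,\ |x|=1\}$$
is a compact embedded manifold. Its coordinates $(t,x)$ are unique up to $(t+1,x)\sim(t,Rx)$.

It follows that $\Gamma=\Gamma_1\cup\Gamma_2$ is a simple closed curve made of eight smooth arcs. It meets $N^1\cap N^2$ only at its *corners* $\gamma(t_k)$. At such a corner, the incoming velocity is a nonzero vector of $Y_k$, and the outgoing velocity is a nonzero vector of $Y_{k+1}$.

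### 4.2 A Lyapunov Function

We next construct a Lyapunov function that is strict away from the periodic orbit. Its role is similar to that of the strict subsolutions of weak KAM theory [14].

**Proposition 2.** *For small $\varepsilon>0$ there is a positive definite homogeneous function $v$ of class $C^2$ such that*

$$dv(y)B_jy\le-c\,d_j(y)^2|y|\qquad(y\ne0,\ j=1,2).\tag{15}$$

*Moreover, $dv(y)B_jy=0$ on $\Gamma_j$, and $dv(e)=e^\top$ at every corner $e$.*

*Proof.* We construct $V=\log v$ on successively larger spaces. The constants within this proof do not depend on $\varepsilon$.

*Step 1: the space $X$.* For $l\not\equiv m\pmod6$, let $n_{lm}$ be the length of the longest common prefix of $(s_l,s_{l+1},\dots)$ and $(s_m,s_{m+1},\dots)$. It is finite, and $n_{l+1,m+1}=n_{lm}-1$ whenever $s_l=s_m$. With $x_l=e_l^\top x$, define
$$h(x)=|x|^{-4}\sum_{0\le l<m\le5}n_{lm}x_l^2x_m^2,\qquad V_0(x)=\log|x|+\varepsilon\alpha h(x).$$

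Let $\Pi_j=\{\pm e_l:s_l=j\}$. For a unit vector $x\in X^j$, let $x^-$ be its component orthogonal to $\Pi_j$. Since $E$ is a weighted permutation,
$$\log|Ex|\le-\varepsilon|x^-|^2,\qquad h(x)-h(Ex)=\sum_{\substack{0\le l<m\le5\\ s_l=s_m=j}}x_l^2x_m^2+O(|x^-|^2).$$
Fix $\alpha>0$ small. The function $\ell(x)=\big(V_0(x)-V_0(Ex)\big)/\varepsilon$ then vanishes on $\Pi_j$ and satisfies

$$\ell(x)\ge c\operatorname{dist}(x/|x|,\Pi_j)^2.\tag{16}$$

Its derivatives on the unit sphere are bounded uniformly in $\varepsilon$.

*Step 2: the space $N^j$.* In the coordinates $\xi=T^{-1}y$, subsystem $j$ reads $\dot\xi=(K-\varepsilon I)\xi$. We look for a function
$$V_j=\log|\xi|+\varepsilon\psi(\xi/|\xi|),\qquad\text{for which}\qquad \dot V_j=-\varepsilon(1-\dot\psi),$$
where $\dot\psi$ is the derivative along the flow $e^{tK}$. To have $V_j=V_0$ on $X^j$, we set $\psi(x)=V_0(Dx)/\varepsilon$ for unit vectors $x\in X^j$. Then

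$$1+\psi(x)-\psi(Rx)=\ell(Dx).\tag{17}$$

In these coordinates, $\Gamma_j$ corresponds to $\Gamma'_j=\{e^{tK}x:0\le t\le1,\ x\in\Pi_j\}$, which does not depend on $\varepsilon$. Choose a function $a_0$ on $\mathcal T^j$ comparable to $\operatorname{dist}(\cdot,\Gamma_j')^2$. It is obtained by a smooth partition of unity, using $|x-e|^2+\operatorname{dist}(t,I)^2$ near each arc $\{e^{tK}e:t\in I\}$, and the constant 1 elsewhere.

The average $\bar a_0(x)=\int_0^1a_0(e^{tK}x)\,dt$ is smooth and at most $C\operatorname{dist}(x,\Pi_j)^2$. By (16), $\alpha'\bar a_0(x)\le\ell(Dx)$ for some $\alpha'>0$. Take a smooth function $\varsigma\ge0$ with integral one and support in $(0,1)$, and define
$$a(e^{tK}x)=\alpha'a_0(e^{tK}x)+\varsigma(t)\big(\ell(Dx)-\alpha'\bar a_0(x)\big),\qquad0\le t\le1.$$
Then $a\ge\alpha'a_0$, $a=0$ on $\Gamma'_j$, and $\int_0^1a(e^{tK}x)\,dt=\ell(Dx)$. By (17), the formula
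$$\psi(e^{tK}x)=\psi(x)+\int_0^t\big(1-a(e^{sK}x)\big)\,ds$$
defines a function on $\mathcal T^j$. It is of class $C^{2,1}$, because locally $a$ is a combination, with smooth coefficients, of $1$ and functions $(t-t_*)_\pm^2$.

Since $N^j=X^j\oplus KX^j$, a neighbourhood of $\mathcal T^j$ in the unit sphere of $N^j$ is parametrized by the directions of
$$e^{tK}(x+Kx'),\qquad x,x'\in X^j,\quad|x|=1,\quad x'\perp x,\quad x'\text{ small},$$
with $(t+1,x,x')\sim(t,Rx,Rx')$. The quantity $|x'|$ is constant along the flow. Extend $\psi$ to this neighbourhood as $\lambda(|x'|)\psi(e^{tK}x)$, and by zero outside it. Here $\lambda$ is a smooth cutoff with small support, such that $\lambda(r)=1-r^2$ near zero and $0\le\lambda(r)<1$ for $r>0$.

Now $1-\dot\psi=1-\lambda+\lambda a$. Hence

$$\dot V_j\le-c\varepsilon d_j^2\quad\text{on }N^j,\qquad\dot V_j=0\quad\text{on }\Gamma_j.\tag{18}$$

We claim that $dV_j(e)=e^\top$ at each corner $e$. This holds on $X^j$, because $dh(e)=0$. By (12), it remains to show that the differential vanishes on $B_jX^j$, which is $(K-\varepsilon I)X^j$ in the coordinates $\xi$. It vanishes on $(K-\varepsilon I)e$ by (18). For $x'\perp e$ in $X^j$, it vanishes on $x'$ because $D$ is diagonal, and on $Kx'$ by the construction of the extension. This proves the claim.

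*Step 3: the whole space.* The functions $\chi_j=V_j-\log|y|$ have degree zero and are $O(\varepsilon)$ in $C^{2,1}$ on the unit sphere of $N^j$. They have a common restriction $\chi_0$ to $N^1\cap N^2$, and their differentials vanish at the corners. We construct a common extension $\chi$ of degree zero, again $O(\varepsilon)$ in $C^{2,1}$, such that

$$d\chi(y)|_{(N^j)^\perp}=0\qquad\text{for }y\in\Gamma_j.\tag{19}$$

These requirements are preserved by partitions of unity, so it suffices to work locally. Write $y=(y_0,y_1,y_2,y_3)$ in orthogonal coordinates, with $y_0\in N^1\cap N^2$ and $(y_0,y_j)\in N^j$. Near a point outside $N^1\cup N^2$, take $\chi=0$. Near a point of exactly one $N^j$, take $\chi=\chi_j(y_0,y_j)$. Near a unit vector $e\in N^1\cap N^2$, work in the chart $e^\top y=1$ and take
$$\chi=\chi_1\big(y_0-\varphi_2(y_2),y_1\big)+\chi_2\big(y_0-\varphi_1(y_1),y_2\big)-\chi_0\big(y_0-\varphi_1(y_1)-\varphi_2(y_2)\big).$$

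If $e$ is not a corner, let $\varphi_j=0$ and use a neighbourhood disjoint from $\Gamma$. If $e$ is a corner, choose smooth maps $\varphi_j$ with $\varphi_j(0)=0$ and $d\varphi_j(0)=0$, such that $y_0=e+\varphi_j(y_j)$ along $\Gamma_j$ in the chart. This is possible, uniformly in $\varepsilon$, because the velocities at $e$ are nonzero and lie in $Y$. The formula restricts to $\chi_j$ on $N^j$. Along $\Gamma_1$ it gives $\partial_{y_2}\chi=\partial_{y_2}\chi_2(e,0)=0$, and likewise along $\Gamma_2$. This proves (19).

Put $V=\log|y|+\chi$ and $\Xi(y)=d\chi(y)B_jy$. The function $\Xi$ is $O(\varepsilon)$ in $C^{1,1}$ on the unit sphere. Differentiating (19) along $\gamma$, and using the invariance of $(N^j)^\perp$, we find that $d\Xi$ also vanishes on $(N^j)^\perp$ along $\Gamma_j$.

Split a unit vector as $y=y'+y''$, with $y'\in N^j$ and $y''\perp N^j$. If $|y''|\le1/2$, then
$$|\Xi(y)-\Xi(y')|\le C\varepsilon\big(|y''|^2+|y''|\,d_j(y')\big).$$
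Since $y'^\top B_jy'=O(\varepsilon)$, inequalities (14) and (18) give, for small $\varepsilon$,
$$dV(y)B_jy\le-c\varepsilon d_j(y')^2-c_0|y''|^2+C\varepsilon\big(|y''|^2+|y''|\,d_j(y')\big)\le-c'\varepsilon d_j(y)^2.$$
If $|y''|>1/2$, then $dV(y)B_jy\le-c_0/4+C\varepsilon$. The function $v=e^V$ therefore has the required properties. ∎

We fix such an $\varepsilon$ from now on, and put $p(t)=dv(\gamma(t))$. The function $dv(y)B_jy$ attains its maximum along the arcs of subsystem $j$, so its differential vanishes there. This means that $\dot p=-pB_{\sigma_*}$. Since $p(t_k)=\gamma(t_k)^\top$, we obtain

$$p(t+6)=-p(t),\qquad p(t)^\top\in N_k\quad\text{on arc }k.\tag{20}$$

### 4.3 Switching Points and Boundedness

The proof of Theorem 2 requires one more tool. It expresses a running cost as a total derivative, up to a quadratic error and one first-order term at each corner.

**Lemma 5.** *There are bounded functions $m_{jk}\ge0$ on the unit sphere, for $j=1,2$ and $k=1,\dots,8$, with the following property. Let $\widetilde B_j$ be matrices that agree with $B_j$ on $X\oplus Y$, and let $g_j$ be smooth homogeneous functions. Suppose that a continuous 12-periodic row vector $\Lambda$ satisfies*

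$$\dot\Lambda=-\Lambda\widetilde B_j-dg_j(\gamma),\qquad\Lambda\widetilde B_j\gamma+g_j(\gamma)=0\tag{21}$$

*on the arcs of each subsystem $j$. Then there is a homogeneous function $F$, of class $C^{1,1}$ on the unit sphere, such that $dF(\gamma(t))=\Lambda(t)$ and*

$$dF(y)\widetilde B_jy+g_j(y)=-\sum_{k=1}^8\beta_km_{jk}(y)+O\big(d_j(y)^2\big)\qquad(|y|=1).\tag{22}$$

*Here $\beta_k$ is the left derivative at $t_k$ of $\Lambda\widetilde B_j\gamma+g_j(\gamma)$, for the subsystem $j$ of arc $k+1$.*

*Proof.* Consider an arc of subsystem $j$, and continue $\gamma$ and $\Lambda$ slightly beyond its ends with the same subsystem. The second equation of (21) persists, since its left-hand side is constant by the first. Choose a smooth function $t(y)$ of degree zero near the continued arc, with $t(\gamma(s))=s$, and put $F(y)=\Lambda(t(y))y$.

Euler's identity and (21) give $\dot\Lambda\gamma=0$, so $dF(\gamma)=\Lambda$. For any smooth homogeneous $F$ with this property, the function $dF(y)\widetilde B_jy+g_j(y)$ vanishes on the continued arc. So does its differential, which equals $\dot\Lambda+\Lambda\widetilde B_j+dg_j(\gamma)$ there. This function is therefore bounded by a multiple of the squared distance to the continued arc.

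At a corner $e=\gamma(t_k)$ we obtain two functions, $F^-$ from the incoming arc and $F^+$ from the outgoing one. In the chart $e^\top y=1$, choose coordinates $x=(x_1,x_2,x')$ centred at $e$, in which the continued incoming and outgoing arcs are the $x_1$-axis and the $x_2$-axis, parametrized by time. Put $\theta=x_1+x_2$.

The difference $F^+-F^-$ vanishes at the origin together with its differential. Every monomial of degree two or three, except $x_1x_2$, vanishes together with its differential along one of the two axes. By Taylor's formula, we can therefore modify $F^-$ and $F^+$, keeping their values and differentials on their respective axes, so that
$$F^+=F^--\tfrac12\beta\theta^2$$
for a constant $\beta$. Define
$$F=F^--\tfrac12\beta\theta_+^2=F^++\tfrac12\beta\theta_-^2,$$
and extend it homogeneously.

Along both subsystems, $\dot\theta=1+O(|x|)$. Where $\theta>0$, the distance to the incoming half-axis is at least $c|x|$. Where $\theta<0$, the same holds for the outgoing half-axis. The left-hand side of (22) is thus $-\beta\theta_++O(d_j^2)$ for the incoming subsystem and $-\beta\theta_-+O(d_j^2)$ for the outgoing one. Evaluating the latter on the incoming arc shows that $\beta=\beta_k$. Accordingly, let $m_{jk}$ equal $\theta_+$ or $\theta_-$ in a fixed small neighbourhood of $e$, and zero elsewhere.

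Finally, patch these local functions, and the zero function away from $\Gamma$, by a partition of unity of degree zero. On overlaps they have the same values and differentials along $\Gamma$, so patching adds only $O(d_j^2)$ to (22). Wherever $d_j$ is bounded away from zero, (22) holds trivially. ∎

The quadratic decrease in (15) does not dominate the corner terms in (22). We use the coordinates $W$ to add a first-order decrease at the corners.

*Proof of Theorem 2.* We take $\widetilde B_j=B_j+\delta Z_j$ with $\delta>0$ small. The matrix $Z_j$ will map $W_j\oplus W_{j+2}$ into $N^j$ and vanish on the orthogonal complement of $W_j\oplus W_{j+2}$.

Any such perturbation is triangular with respect to $N^j\oplus(N^j)^\perp$, so $\widetilde B_j$ is Hurwitz. A solution of subsystem $j$ that starts in $X\oplus Y$ never acquires a component in $W_j\oplus W_{j+2}$. Hence $e^{\widetilde B_j}$ and $e^{B_j}$ agree on $X\oplus Y$. They also induce the same map on the quotient by this subspace. Lemma 4 therefore remains valid for $\widetilde B_j$, with the same $\gamma$.

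*Step 1: choice of $Z_j$.* We construct $Z_1,Z_2$ together with a solution $\Lambda=\sum_{k=1}^4\Lambda_k$ of

$$\dot\Lambda=-\Lambda B_{\sigma_*}-pZ_{\sigma_*},\qquad\Lambda(t+6)=-\Lambda(t).\tag{23}$$

Each $\Lambda_k$ is supported on $Y_k\oplus W_k$, and its $Y_k$-component vanishes on the arcs of the owner of $k$. This is consistent, because over an arc of the idle subsystem the transition map is diagonal with respect to $Y_k\oplus W_k$.

On the arcs $k$ and $k+2$, owned by $j$, equation (23) reads $\dot\Lambda_k=\Lambda_k-pZ_j|_{W_k}$. The increment of $e^{-t}\Lambda_k$ over either arc is
$$-\Big(\int e^{-t}p(t)\,dt\Big)Z_j|_{W_k}.$$
The integral is nonzero, since the eigenvalues of $I+B_j$ on $N^j$ have real part $1-\varepsilon$. By (20), it is supported on $N_k$ for the first arc and on $N_{k+2}$ for the second. The two increments can thus be prescribed independently through $Z_j|_{W_k}$.

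Let $q_k=B_j\gamma(t_k)\in Y_k$. Every basis vector of $X_k$ is cyclic for $R_k$, so by (12) the vector $q_k$ has a nonzero component in each plane of $Y_k$. If $j'$ is the idle subsystem, then $B_{j'}q_k$ therefore has a nonzero component in $W_k$. We choose the two increments so that
$$\Lambda_k(t_{k-1})=0,\qquad\Lambda_k(t_k)B_{j'}q_k=1,\qquad\Lambda_k(t_{k+2})=0.$$
Then $\Lambda_k$ vanishes on arc $k+3$, and by (20) it extends antiperiodically. This yields (23). By construction, $\Lambda$ vanishes on $N^j$ during the arcs of subsystem $j$. On these arcs we thus have

$$\Lambda B_j\gamma=0,\qquad\Lambda Z_j=0.\tag{24}$$

*Step 2: a stronger Lyapunov inequality.* Extend $dv|_{\Gamma_j}$ to a smooth row vector $\pi_j(y)$ of degree zero, and put $g_j(y)=\pi_j(y)Z_jy$. Since $Z_j\gamma\equiv0$, we have $dg_j(\gamma)=pZ_j$ on the arcs of $j$. For the same reason, $dv(y)Z_jy=g_j(y)+O(d_j^2)$ on the unit sphere.

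By (23) and (24), Lemma 5 applies to the unperturbed matrices $B_j$ and gives a function $F_0$. With $j$ the incoming and $j'$ the outgoing subsystem at $t_k$, its corner coefficient is
$$\beta_k=\Lambda(t_k)(B_{j'}B_j-B_jB_{j'})\gamma(t_k)-p(t_k)Z_jB_{j'}\gamma(t_k)=1.$$
Indeed, $B_{j'}\gamma(t_k)$ lies in $Y_{k+1}$. It is therefore annihilated by $Z_j$, and mapped by $B_j$ into $Y_{k+1}\oplus W_{k+1}$, where $\Lambda(t_k)$ vanishes.

Put $\tilde v=v+\delta F_0$. By (24), $dF_0(y)Z_jy=O(d_j^2)$ on the unit sphere. Together with (15) and (22), this gives
$$d\tilde v(y)\widetilde B_jy\le-c\,d_j(y)^2-\delta\sum_km_{jk}(y)+C\delta\,d_j(y)^2\qquad(|y|=1).$$
Fix $\delta$ so small that $\tilde v$ is positive definite and

$$d\tilde v(y)\widetilde B_jy\le-c'\Big(d_j(y)^2+\sum_km_{jk}(y)\Big)\qquad(|y|=1).\tag{25}$$

The transition matrices of $\dot y=\widetilde B_\sigma y$ are then uniformly bounded, and one of them has the eigenvalue $-1$. Both properties pass to $A_j=\widetilde B_j^\top$, which proves the first assertion of the theorem.

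*Step 3: boundedness for every offset.* Fix $b$, and now let $g_j(y)=b_j^\top y$. By Lemma 4(2), the equation
$$\dot\Lambda=-\Lambda\widetilde B_{\sigma_*}-b_{\sigma_*}^\top$$
has a 6-periodic solution. We verify the second condition of (21). Its left-hand side is constant on each arc, so it suffices to evaluate it at the end $t_k$ of an arc of subsystem $j$.

Let $r$ solve $\dot r=\widetilde B_{\sigma_*}r$ with $r(t_k)=\widetilde B_j\gamma(t_k)\in Y_k$. Then $\frac d{dt}(\Lambda r)=-b_{\sigma_*}^\top r$. The integral of $r$ over an arc of subsystem $i$ is $\widetilde B_i^{-1}$ times its increment over that arc. Lemma 4(3) therefore gives
$$\Lambda(t_k)\widetilde B_j\gamma(t_k)=\int_{t_k}^\infty b_{\sigma_*}^\top r\,dt=-b_j^\top\widetilde B_j^{-1}r(t_k)=-b_j^\top\gamma(t_k),$$
as required.

Lemma 5 now provides a homogeneous function $F$. Comparing (22) with (25), we obtain
$$\big|dF(y)\widetilde B_jy+b_j^\top y\big|\le-C\,d\tilde v(y)\widetilde B_jy\qquad(y\ne0,\ j=1,2).$$
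Integration along any solution of $\dot y=\widetilde B_\sigma y$ yields
$$\Big|\int_0^Tb_\sigma^\top y\,dt\Big|\le|F(y(0))|+|F(y(T))|+C\tilde v(y(0))\le C_b|y(0)|.$$
This is (10), and (2) shows that $G_b$ is bounded. The closure of the set reachable from the origin is then compact and forward invariant. Since the linearization is bounded, so is every solution of (1). ∎

**Remark 1** (Size of the attractor near the stability boundary). Let the linearization be marginally stable. For $\kappa>0$, the system with data $(A_i-\kappa I,b_i)$ has a minimal invariant set $\mathcal K_\infty$. Let $\rho(\kappa)$ be the largest norm of a point of this set. The estimate in [1, Proposition 1] gives $\rho(\kappa)=O(1/\kappa)$. In fact,
$$c\,G_b(1/\kappa)\le\rho(\kappa)\le\kappa\int_0^\infty e^{-\kappa s}G_b(s)\,ds.$$

To see this, fix $\sigma$ and $t$, and for $0\le s\le t$ put
$$U(s)=\int_{t-s}^t\Phi_\sigma(t,\theta)b_{\sigma(\theta)}\,d\theta,\qquad J(s)=\int_0^se^{-\kappa\theta}\,dU(\theta).$$
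As $\sigma$, $t$ and $s$ vary, these are the points reachable from the origin for the original and the shifted system. Integration by parts bounds $|J|$ by the right-hand side above, and the closure of the set of points $J$ contains $\mathcal K_\infty$. Conversely, comparison with a solution in $\mathcal K_\infty$ gives $|J|\le C\rho(\kappa)$, and integration by parts gives $|U(t)|\le2e^{\kappa t}\sup|J|$.

For a marginally stable Hurwitz family with $n\le3$, the radius $\rho(\kappa)$ therefore grows at least like $\kappa^{-1/2}$, for all offsets outside a proper subspace. For the matrices of Theorem 2 it stays bounded as $\kappa\to0$, for every offset. In that case the size of the attractor gives no warning that stability is about to be lost. △

## 5 Conclusion

For Hurwitz subsystems under arbitrary switching, we have shown that boundedness for every position of the equilibria does not in general imply UGAS of the linearization. The two properties are equivalent in dimension at most three, for Metzler families, and under the rank-one condition (c). In these cases worst-case growth $o(\sqrt t)$ for every offset is already equivalent to UGAS, and this threshold cannot be improved in the plane.

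We have not determined the least dimension in which the converse fails. It lies between 4 and 28, and the construction was not optimized. The counterexample rests on the exact cancellation (13), so it is natural to ask whether the converse holds, in every dimension, for generic families on the stability boundary. By Proposition 1, it would suffice to show that such families admit an offset that is not neutral for some extremal in $\Omega$.
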